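# Inductive Bias Is Not Enough Either: Sharp Limits on Isometric Recovery Under Restricted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When positive pairs leave part of the latent vector fixed, InfoNCE prefers maps that distort latent geometry. Zaliaduonis et al. (2026) proved this and argued that inductive bias can compensate. We determine how far such compensation can go, allowing every hypothesis class, every regularizer and every output dimension. In each latent dimension we construct two volume-preserving generators that a single positive pair tells apart, yet every inductive bias misses isometric recovery on one of them by a fixed margin. A matching family of encoders shows that the margin is optimal. In high dimension, if a fraction $\mu$ of the coordinates is fixed and the sampling concentration is bounded, the best squared correlation with an isometry that can be guaranteed tends to $(1+\mu)/2$. The same constant governs normalized linear generators with large but bounded condition number. Without a bound on the condition number it drops to $\mu$, the value obtained by discarding all varying coordinates. On these same linear generators, the support-corrected loss recovers the latent space exactly with a linear encoder.

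## 1. Introduction

Contrastive learning can recover the geometry of the variables that generate data. For uniform spherical latents and von Mises–Fisher (vMF) positive pairs at matched temperature, minimizers of the asymptotic InfoNCE loss invert the generator up to an orthogonal map (Zimmermann et al., 2021). Augmentations, however, usually preserve some factors, the *content*, and vary only the others, the *style*.

Zaliaduonis et al. (2026) treat this as a violation of their *diversity condition*. Their Theorem 4.5 shows that a small contraction of the style then has lower loss than every orthogonal map. They consider two remedies. One restricts negatives to the support of the positives, which makes orthogonal maps optimal but not uniquely so. The other restricts the encoder. In their experiments the second works better, and they conclude that inductive bias can make up for restricted sampling.

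We ask how much the best possible inductive bias can achieve. For a known generator this is trivial, since the hypothesis class can consist of its inverse. The question becomes meaningful when one bias must serve a family of generators. An encoder that is needed for one generator may then be a shortcut for another, and a penalty that suppresses it in the second case also suppresses it in the first. We quantify this conflict. Our contributions are:

- We compute the exact worst-case performance of the best inductive bias over finite separated families of volume-preserving generators, in every dimension and at every temperature. Two generators already realize the worst case up to any $\varepsilon>0$.
- We prove asymptotically matching bounds for normalized linear generators, both with and without a bound on their condition number.
- We construct encoders approaching these bounds. They spend part of their norm on a rapidly varying function of the content, which we call a *watermark*.
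- We show that the support-corrected loss with linear encoders achieves exact recovery on a family where standard InfoNCE fails under every bias.

## 2. Related Work

**Identifiability in Contrastive Learning.** Zimmermann et al. (2021) establish orthogonal recovery under full support. Nicollier et al. (2026) study recovery under distribution matching through the spectrum of the pair process. With fixed content, von Kügelgen et al. (2021) show that sufficiently expressive encoders isolate it. Classical impossibility results (Hyvärinen and Pajunen, 1999; Locatello et al., 2019) use different generators that produce identical data. Our obstruction comes from the objective, and the data do determine the latent geometry.

**Augmentations and Feature Suppression.** Robinson et al. (2021) show that optimal encoders can suppress features. Jing et al. (2022) and Xue et al. (2023) analyze collapse in linear models. Two recent preprints exhibit failure at every global optimum of predictive objectives (arXiv:2612.26987) and bound the retention of partially preserved factors by the alignment error (arXiv:2612.34922).

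**Architectural Bias.** Besides Zaliaduonis et al. (2026), the closest work is Saunshi et al. (2022). By shuffling examples, they prove that guarantees which ignore the function class can be vacuous. They and HaoChen and Ma (2023) then obtain positive results for suitable classes. We bound what any class and penalty can do. We are not aware of an earlier sharp bound of this kind.

**Proof Techniques.** We use the alignment–uniformity decomposition of Wang and Isola (2020). Eliminating an unknown penalty by adding optimality inequalities is the idea behind cyclic monotonicity (Rockafellar, 1966; Rochet, 1987). Our use of hypercontractivity to control averages over random subspheres follows an idea of Klartag and Regev (2011).

## 3. Preliminaries

### 3.1 Sampling Mechanism

We use the restricted sampling model of Zaliaduonis et al. (2026). The latent $z=(u,v)\in\mathbb R^m\times\mathbb R^\ell$ has the uniform law $\sigma$ on $\mathcal Z=\mathbb S^{k-1}$, where $k=m+\ell$. Write $\hat u=u/|u|$ and $\hat v=v/|v|$. The positive $\tilde z=(u,\tilde v)$ lies on the *fiber* of points with the same content $u$, with density proportional to $e^{\kappa z\cdot\tilde z}$.

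Let $Ph(z)=\mathbb E[h(\tilde z)\mid z]$. The vMF kernel is symmetric and positive semidefinite, so $0\preceq P\preceq I$ on $L^2(\sigma)$. Functions of $u$ are fixed by $P$, and
$$P\hat v=\rho(u)\hat v,\qquad \rho(u)=\frac{I_{\ell/2}(\kappa|v|^2)}{I_{\ell/2-1}(\kappa|v|^2)},$$
where $I_\nu$ is the modified Bessel function. With $x=\kappa|v|^2$ and $\ell\ge2$, the bounds of Amos (1974) read
$$\frac{2x}{\ell-1+\sqrt{4x^2+(\ell+1)^2}}\le\rho(u)\le\frac{2x}{\ell-1+\sqrt{4x^2+(\ell-1)^2}}.\tag{1}$$

### 3.2 Contrastive Learning Framework

A *generator* is a Borel bijection $g:\mathcal Z\to\mathcal Z$. An *encoder* is a Borel map $f:\mathcal Z\to\mathbb S^{d-1}$, for any $d$. The *recovery map* is $h=f\circ g$.

Put $\beta=1/\tau$, where $\tau$ is the temperature. Up to an additive constant, InfoNCE with infinitely many negatives is
$$\mathcal L(h)=\beta\,\mathcal E(h)+U(h),$$
where
$$\mathcal E(h)=\tfrac12\mathbb E|h(z)-h(\tilde z)|^2=\langle h,(I-P)h\rangle,\qquad U(h)=\mathbb E_z\log\int e^{-\beta|h(z)-h(z')|^2/2}\,d\sigma(z').$$
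Inner products and unlabelled norms of functions are those of $L^2(\sigma)$. The term $U$ depends only on the law of $h(z)$. We have $0\le\mathcal E\le1$, and Jensen's inequality gives $-\beta\le U\le0$.

**Definition 3.1 (Fidelity).** The fidelity of $h$ is
$$\operatorname{Fid}(h)=\max\big\{(\mathbb E[h(z)\cdot Az])^2:\ A\in\mathbb R^{d\times k},\ \|A\|_{\rm op}\le1\big\}.$$

For $d\ge k$, the mean squared distance from $h$ to the nearest linear isometry is $2-2\sqrt{\operatorname{Fid}(h)}$. Isometric recovery therefore means fidelity one.

### 3.3 Inductive Bias

**Definition 3.2 (Inductive Bias and Value).** An inductive bias is a set $\mathcal F$ of encoders together with a penalty $\Omega:\mathcal F\to\mathbb R$. For a generator $g$, it *selects* the minimizers of $\mathcal L(f\circ g)+\Omega(f)$ over $\mathcal F$. The value of a family $\mathcal G$ of generators is
$$\operatorname{Val}(\mathcal G)=\sup_{(\mathcal F,\Omega)}\ \inf_{g\in\mathcal G}\ \inf_{f\text{ selected for }g}\operatorname{Fid}(f\circ g).$$
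The supremum is over biases that select at least one encoder for each $g\in\mathcal G$.

The bias may be designed with full knowledge of $\mathcal G$, $m$, $\kappa$ and $\tau$. If all generators preserve $\sigma$, the observations always have the same marginal law. The definition then also covers constraints and penalties computed from that law, such as population whitening, reconstruction losses and Jacobian penalties.

**Definition 3.3 (Separated Family).** A family is separated if, for any two distinct members $g,g'$ and $\phi=g'^{-1}\circ g$, the points $\phi(z)$ and $\phi(\tilde z)$ almost surely have different contents.

In a finite separated family, one observed positive pair almost surely identifies the generator. It is the only candidate whose inverse assigns both observations the same content.

## 4. Theoretical Results

Throughout, $m\ge1$, $\ell\ge2$ and $\kappa,\tau>0$. We do not assume $\kappa\tau=1$ unless stated.

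### 4.1 Reconstruction Under Finitely Many Generators

Define
$$\Gamma=\sup\Big\{\big(\mathbb E[a|u|+b|v|]\big)^2:\ \ a^2+b^2\le1,\ \ \mathbb E\big[a^2+(2-\rho)b^2\big]\le1\Big\},\tag{2}$$
where $a,b$ range over nonnegative measurable functions of $u$. Choosing $a,b$ constant gives the lower bound below, and Cauchy–Schwarz gives the upper bound:
$$\Gamma_-:=(\mathbb E|u|)^2+\frac{(\mathbb E|v|)^2}{2-\mathbb E\rho}\ \le\ \Gamma\ \le\ \mathbb E\Big[|u|^2+\frac{|v|^2}{2-\rho}\Big]\ <\ 1.\tag{3}$$

**Theorem 4.1 (Exact Limit of Inductive Bias).**

(a) For every $\varepsilon>0$ there is a separated pair $\{\mathrm{id},D\}$ of $\sigma$-preserving generators with $\operatorname{Val}(\{\mathrm{id},D\})\le\Gamma+\varepsilon$.

(b) Every finite separated family $\mathcal G$ of $\sigma$-preserving generators has $\operatorname{Val}(\mathcal G)\ge\Gamma$. Output dimension $k+1$ and $\Omega=0$ suffice.

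*Proof.* See Appendix A.1.

*Proof sketch.* Under both $D$ and $D^{-1}$, the coarse position of the image depends only on the content of the input. A nearly isometric encoder for one generator therefore has nearly perfect alignment on the other. No penalty can prefer the faithful encoder in both cases. Conversely, a watermark is perfectly aligned under the correct generator and decorrelates under a wrong one. It protects the style once its energy exceeds the style's alignment cost, which is the last constraint in (2).

The proof of (a) applies to any choice among the minimizers, so favorable tie-breaking does not help. For the parameters of the synthetic experiments of Zaliaduonis et al., namely $k=3$, $m=1$ and $\kappa=10/3$, equations (1) and (3) give $\Gamma<0.92$.

### 4.2 Reconstruction Under Linear Generators

The map $D$ is highly irregular. We next show that in high dimension the same limit holds for a simple smooth family. Let
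$$g_W(z)=\frac{Wz}{|Wz|},\qquad \mathcal G_\chi=\{g_W:\ W\in GL(k),\ \operatorname{cond}(W)\le\chi\},\qquad 1<\chi\le\infty.$$
Set
$$H=\frac k\ell\,\mathbb E\frac{|v|^2}{1-\rho},\qquad \delta=4\sqrt{\frac{2\beta+\log(4m)}{m}}+\frac{\tau}{m}.$$

**Theorem 4.2 (Bounded Condition Number).** For every finite $\chi$, we have $\operatorname{Val}(\mathcal G_\chi)\ge\Gamma_-$. If $m\ge3$, then for every integer $T\ge1$,
$$\operatorname{Val}(\mathcal G_\chi)\le\Big(\frac mk+\frac{\ell/k}{1+1/H}\Big)\Big(1+\frac2T+\frac{2\ell\,\chi^{-2/T}}{m-2}+\frac1{k-1}+\delta\Big).$$

**Theorem 4.3 (Unbounded Condition Number).**
$$(\mathbb E|u|)^2\le\operatorname{Val}(\mathcal G_\infty)\le\big(\sqrt{m/k}+\sqrt{H\delta}\big)^2.$$

*Proof.* See Appendix A.2 for the upper bounds and Appendix A.3 for the lower bounds.

*Proof sketch.* Modify the generator by contracting the style and applying a random rotation. For any measurable encoder, this raises $U$ by at most $\beta\delta$ on average. If the encoder had high fidelity, it lowers $\mathcal E$ by a definite amount. The penalized optimum varies by at most $2\beta$ over all generators, so this can happen only a bounded number of times. The lower bound in Theorem 4.2 uses a normalized linear layer followed by
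$$\psi_n(u,v)=\big(a\hat u,\ b\hat v,\ c\cos(nu_1\cdots u_m),\ c\sin(nu_1\cdots u_m)\big).\tag{4}$$

**Corollary 4.4 (High-Dimensional Limit).** Let $k\to\infty$ with $m/k\to\mu\in[0,1)$ and $\kappa/k\to\gamma\in[0,\infty)$. Then
$$\Gamma\to\Gamma_\infty:=\mu+\frac{1-\mu}{2-\rho_\infty},\qquad \rho_\infty=\frac{2\gamma}{1+\sqrt{1+4\gamma^2}}.$$
Suppose also that $\mu>0$, $\tau\le1$ and $\tau k\to\infty$. Then $\operatorname{Val}(\mathcal G_\infty)\to\mu$, while for each fixed finite $\chi\ge16$,
$$\Gamma_\infty\le\liminf\operatorname{Val}(\mathcal G_\chi)\le\limsup\operatorname{Val}(\mathcal G_\chi)\le\Gamma_\infty+O_\mu\Big(\frac{\log\log\chi}{\log\chi}\Big).$$

*Proof.* We have $|u|^2\to\mu$ in probability. By (1), $\rho\to\rho_\infty$ in probability, and $\sup_u\rho$ stays bounded away from one. Hence both bounds in (3) tend to $\Gamma_\infty$, and $1/H\to1-\rho_\infty$. The additional assumptions give $\delta\to0$. Apply Theorem 4.3, and apply Theorem 4.2 with $T=\lfloor\log\chi/\log\log\chi\rfloor$. ∎

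For bounded $\kappa$ the limit is $(1+\mu)/2$. Keeping only the content already gives $\mu$, so the best bias closes exactly half of the remaining gap. In the setting of Theorem 4.1, fixing a single latent coordinate lowers the guarantee to $1/2$ as $k\to\infty$.

### 4.3 Correcting the Model

The corrected loss of Zaliaduonis et al. draws negatives uniformly from the anchor's fiber. Up to a constant, its asymptotic form is the expected KL divergence from the law of $\tilde z$ given $z$ to the law on the fiber with density proportional to $e^{\beta h(z)\cdot h(\tilde z)}$.

**Proposition 4.5 (Exact Recovery With the Corrected Loss).** Let $\kappa\tau=1$. For every $g\in\mathcal G_\infty$, the minimizers of the corrected loss over the encoders $\{g_W:W\in GL(k)\}$ are exactly those with $f\circ g\in O(k)$.

*Proof.* See Appendix A.4.

On this family, correcting the loss gives fidelity one with a linear encoder. Keeping the standard loss gives only $\mu+o(1)$ in the regime of Corollary 4.4, whatever the architecture and penalty.

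## 5. Conclusion

Under restricted sampling, inductive bias can restore part of the latent geometry, and the quantity $\Gamma$ says exactly how much. The limit applies even when the generator is one of two known maps that a single positive pair distinguishes. In high dimension it also governs linear generators with large but bounded condition number. Passing it requires using the positive pairs in some way other than penalized minimization of standard InfoNCE.

**Limitations and future work.** Our results concern global minimizers of the asymptotic loss and the normalized output on which that loss is computed. They do not cover early stopping. In Section 4.2 the bias may not depend on the observed marginal, which there reveals the geometry. The bounds concern isometric recovery, and the $R^2$ of an unrestricted linear probe can still equal one (Remark A.3). They are therefore consistent with the experiments of Zaliaduonis et al. The watermark encoders serve to prove sharpness, and we make no claim that they are easy to train. The exact value for linear generators in low dimension remains open.

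## Impact Statement

This work is theoretical. It may help practitioners decide when to change the sampling scheme or the loss instead of searching over architectures.

## A. Theoretical Results: Proofs

### A.1 Proofs for Finitely Many Generators

We consider finite Borel partitions $S_1,\dots,S_n$ of $\mathcal Z$ into cells of positive measure. Let $\Pi$ denote conditional expectation with respect to such a partition.

**Lemma A.1 (Exchanging Position and Content).** For every such partition there is a $\sigma$-preserving generator $D$ such that $\{\mathrm{id},D\}$ is separated and every unit-norm map $h$ satisfies
$$\mathcal E(h\circ D^{\pm1})\le1-\|\Pi h\|^2.$$

*Proof.* The measures $B\mapsto\sigma(S_i\cap\{u\in B\})$ on the unit ball of $\mathbb R^m$ are nonatomic. Lyapunov's theorem states that the range of a finite-dimensional nonatomic vector measure is convex. Applying it repeatedly gives a partition $B_1,\dots,B_n$ of the ball such that
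$$E_{ij}=S_i\cap\{u\in B_j\}\quad\text{has measure}\quad\sigma(S_i)\sigma(S_j).$$
In particular, $\sigma(E_{ij})=\sigma(E_{ji})$.

By the isomorphism theorem for standard nonatomic probability spaces, identify each $E_{ij}$, with its normalized measure, with $\{0,1\}^{\mathbb N}$ carrying fair coin measure. Let $D$ map $E_{ij}$ to $E_{ji}$ by a random automorphism of the binary tree. That is, each digit is flipped according to an independent fair coin attached to the preceding input prefix. Use independent coins for different ordered pairs $(i,j)$. Every realization is a $\sigma$-preserving Borel bijection.

Two points in different sets $E_{ij}$ have independent uniform images. Two points in the same set that first differ at digit $r$ are sent to a uniform pair among those that first differ at digit $r$. In both cases the image pair has a law absolutely continuous with respect to $\sigma\otimes\sigma$, so its contents differ almost surely. The same holds for $D^{-1}$, since the inverse of a random tree automorphism has the same distribution. As $z\ne\tilde z$ almost surely, Fubini's theorem shows that almost every realization gives a separated pair. Fix one.

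Both $D$ and $D^{-1}$ map $\{u\in B_j\}$ into $S_j$. Hence $(\Pi h)\circ D^{\pm1}$ depends only on $u$, and
$$\mathcal E(h\circ D^{\pm1})=\mathcal E\big((h-\Pi h)\circ D^{\pm1}\big)\le\|h-\Pi h\|^2=1-\|\Pi h\|^2.$$
The inequality uses $P\succeq0$ and preservation of $\sigma$. ∎

**Lemma A.2 (From Alignment to Fidelity).** For every $\varepsilon>0$ there is a partition such that every unit-norm $h$, in any output dimension, with $\mathcal E(h)+\|\Pi h\|^2\le1$ has $\operatorname{Fid}(h)\le\Gamma+\varepsilon$.

*Proof.* Suppose not, and take partitions whose mesh tends to zero, so that $\Pi_n\to I$ strongly. There are maps $h_n$ and contractions $A_n$ such that $y_n=A_n^\top h_n:\mathcal Z\to\mathbb R^k$ satisfies
$$|y_n|\le1,\qquad \mathcal E(y_n)+\|\Pi_ny_n\|^2\le1,\qquad \langle y_n,z\rangle\ge\sqrt{\Gamma+\varepsilon}.$$
Along a subsequence, $y_n$ converges weakly to some $y$, and so does $\Pi_ny_n$. Convexity and weak lower semicontinuity give
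$$|y|\le1,\qquad \mathcal E(y)+\|y\|^2\le1,\qquad \langle y,z\rangle\ge\sqrt{\Gamma+\varepsilon}.$$

On almost every fiber, $(\hat u,0)$ and $(0,\hat v)$ are orthonormal eigenfunctions of $P$ with eigenvalues $1$ and $\rho(u)$. Let $a(u)$ and $b(u)$ be the absolute values of the corresponding coefficients of $y$. Bessel's inequality gives $a^2+b^2\le\mathbb E[|y|^2\mid u]\le1$. Also $\mathcal E(y)\ge\mathbb E[(1-\rho)b^2]$. Thus $(a,b)$ is feasible in (2), and
$$\langle y,z\rangle\le\mathbb E[a|u|+b|v|]\le\sqrt\Gamma,$$
a contradiction. ∎

**Proof of Theorem 4.1(a).** Take the partition from Lemma A.2 and $D$ from Lemma A.1. Let $f_0$ and $f_1$ be selected for $\mathrm{id}$ and $D$, and put $h_0=f_0$ and $h_1=f_1\circ D$. Optimality gives
$$\mathcal L(h_0)+\Omega(f_0)\le\mathcal L(h_1\circ D^{-1})+\Omega(f_1),$$
$$\mathcal L(h_1)+\Omega(f_1)\le\mathcal L(h_0\circ D)+\Omega(f_0).$$
Add these inequalities. The penalties cancel, and so do the terms $U$, because $D$ preserves $\sigma$. By Lemma A.1,
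$$\mathcal E(h_0)+\mathcal E(h_1)\le2-\|\Pi h_0\|^2-\|\Pi h_1\|^2.$$
Hence Lemma A.2 applies to at least one of $h_0,h_1$. ∎

**Proof of Theorem 4.1(b).** Take $(a,b)$ feasible in (2). After multiplying both by a constant arbitrarily close to one, we may assume that the last constraint is strict. With $c=\sqrt{1-a^2-b^2}$, this says
$$\mathbb E[(1-\rho)b^2]<\mathbb Ec^2.\tag{5}$$
For a function $\xi(u)\in\{\pm1\}$, define $\psi=(a\hat u,\ b\hat v,\ c\xi)$. Then $\mathcal E(\psi)=\mathbb E[(1-\rho)b^2]$.

Fix $\phi=g'^{-1}\circ g$ with $g\ne g'$ in $\mathcal G$. Let $w,\tilde w$ be the contents of $\phi(z),\phi(\tilde z)$. Each has the law of $u$. The last coordinate alone gives
$$\mathcal E(\psi\circ\phi)\ge\mathbb Ec^2-X_\phi,\qquad X_\phi=\mathbb E[c(w)c(\tilde w)\xi(w)\xi(\tilde w)].$$
Let $\xi$ take independent random signs $\xi_I$ on the cells $I$ of a grid in $\mathbb R^m$. Then $X_\phi=\sum_{I,J}p_{IJ}\xi_I\xi_J$, where $0\le p_{IJ}\le\Pr(w\in I,\tilde w\in J)$. As the mesh tends to zero, the mean $\sum_Ip_{II}$ tends to zero by separation. The variance satisfies
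$$\sum_{I<J}(p_{IJ}+p_{JI})^2\le2\max_I\Pr(u\in I)\to0.$$
There are finitely many maps $\phi$. By (5), some choice of $\xi$ therefore gives $\mathcal E(\psi\circ\phi)>\mathcal E(\psi)$ for all of them.

Take $\mathcal F=\{\psi\circ g^{-1}:g\in\mathcal G\}$ and $\Omega=0$. Since $U(\psi\circ\phi)=U(\psi)$, the selected recovery map is always $\psi$. Its fidelity is at least $(\mathbb E[a|u|+b|v|])^2$. ∎

**Remark A.3.** The choice $a=|u|/2$, $b=|v|/2$ satisfies (5). The first $k$ outputs are then $z/2$, so exact recovery by a linear probe is achievable for every family in Theorem 4.1(b).

Output dimension exactly $k$ can be obtained by replacing the last two coordinates of $\psi$ with $\xi\sqrt{c^2+b^2\hat v_\ell^2}$. This does not increase $\mathcal E(\psi)$ or decrease the watermark's energy, so the same proof applies. It gives value at least $(1-1/\ell)^2\Gamma$.

### A.2 Upper Bounds for Linear Generators

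Let $\Lambda=\operatorname{diag}(I_m,\lambda I_\ell)$ with $0<\lambda\le1$, and let $Q$ be Haar distributed on $O(k)$. Write $F^{(j)}$ for the component of $F$ in the spherical harmonics of degree $j$. Let $q_j$ be the Gegenbauer polynomial for $\mathbb S^{k-1}$ with $q_j(1)=1$. We use three classical facts.

1. *Funk–Hecke formula.* If $x,y$ are unit vectors with $x\cdot y=t$, then $\mathbb E_Q[F(Qx)G(Qy)]=\sum_jq_j(t)\langle F^{(j)},G^{(j)}\rangle$. Each $q_j(x\cdot y)$ is a positive semidefinite kernel.
2. *Laplace's formula.* $q_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is one coordinate of a uniform point of $\mathbb S^{k-2}$.
3. *Hypercontractivity of the Poisson semigroup* (Beckner, 1992). For $0<r<1$, we have $\sum_jr^j\|F^{(j)}\|_2^2\le\|F\|_{1+r}^2$.

**Lemma A.4 (Uniformity After a Random Contraction).** Every unit-norm $h$ satisfies
$$\mathbb E_QU(h\circ g_{Q\Lambda})\le U(h)+\beta\delta.$$

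*Proof.* Put $r=2\sqrt{(2\beta+\log(4m))/m}$, so that $\beta\delta=2r\beta+1/m$. If $r\ge1$, the claim follows from $-\beta\le U\le0$. Assume $r<1$.

Let $z,z'$ be independent and uniform. Put $x=Qg_\Lambda(z)$, $y=Qg_\Lambda(z')$ and $t=x\cdot y=g_\Lambda(z)\cdot g_\Lambda(z')$.

**Step 1: Concentration of $t$.** Let $M_n(s)$ be the moment generating function of one coordinate of a uniform point of $\mathbb S^{n-1}$. It is even, increases with $|s|$, and is at most $e^{s^2/(2n)}$.

We have $g_\Lambda(z')=(a'\hat u',b'\hat v')$, where $a'\le1$ and $b'=\lambda|v'|/|\Lambda z'|\le|v'|$. The directions $\hat u',\hat v'$ are uniform and independent of each other and of $|v'|$. For any unit vector $e=(e_1,e_2)$, it follows that
$$\mathbb Ee^{s\,e\cdot g_\Lambda(z')}\le M_m(s|e_1|)\,\mathbb EM_\ell(s|e_2||v'|)=M_m(s|e_1|)M_k(s|e_2|)\le e^{s^2/(2m)}.$$
Thus $\Pr(|t|>s)\le2e^{-ms^2/2}$. The same bound holds for $\omega$, since $k-1\ge m$.

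**Step 2: A two-function inequality.** Let $R^2=t^2+(1-t^2)\omega^2\le1$. Laplace's formula gives
$$|\mathbb Eq_j(t)|\le\mathbb ER^j\le r^j+\Pr(R>r)\le r^j+\eta,\qquad \eta:=4e^{-mr^2/4}=\frac{e^{-2\beta}}m.$$
Set $p=1+r$. Funk–Hecke, Cauchy–Schwarz and hypercontractivity now yield
$$\mathbb E[F(x)G(y)]\le\|F\|_p\|G\|_p+\eta\|F\|_2\|G\|_2.\tag{6}$$

**Step 3: Factoring the kernel.** Put
$$J(x,y)=e^{-\beta|h(x)-h(y)|^2/2},\qquad Z(x)=\int J(x,y)\,d\sigma(y)\in[e^{-2\beta},1].$$
For $w\in\mathbb R^d$, let $F_w(x)=(2\beta/\pi)^{d/4}e^{-\beta|h(x)-w|^2}$. Then $J(x,y)=\int F_w(x)F_w(y)\,dw$, and consequently
$$\int\|F_w\|_2^2\,dw=1,\qquad \int\|F_w/Z\|_1\|F_w\|_1\,dw=1.\tag{7}$$
Let $\theta=(1-r)/(1+r)$, so that $1/p=\theta+(1-\theta)/2$. Hölder's inequality gives
$$\|F_wZ^{-\theta}\|_p\,\|F_w\|_p\le\big(\|F_w/Z\|_1\|F_w\|_1\big)^\theta\big(\|F_w\|_2^2\big)^{1-\theta}.$$
By Hölder's inequality in $w$ and (7), the right side has integral at most one. Apply (6) to $F_wZ^{-\theta}$ and $F_w$, and integrate over $w$:
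$$\mathbb E\big[J(x,y)Z(x)^{-\theta}\big]\le1+\eta e^{2\beta}=1+\frac1m.$$

**Step 4: Taking logarithms.** The point $x$ is uniform, so $\mathbb E\log Z(x)=U(h)$. By Jensen's inequality,
$$\mathbb E_QU(h\circ g_{Q\Lambda})-\theta U(h)=\mathbb E\log\Big(Z(x)^{-\theta}\,\mathbb E[J(x,y)\mid Q,z]\Big)\le\frac1m.$$
Finally, $\theta U(h)\le U(h)+(1-\theta)\beta\le U(h)+2r\beta$. ∎

**Lemma A.5 (Alignment After a Random Contraction).** For each unit-norm $h$, we have $\mathbb E_Q\mathcal E(h\circ g_{Q\Lambda})\to0$ as $\lambda\to0$. If $m\ge3$, then also
$$\mathbb E_Q\mathcal E(h\circ g_{Q\Lambda})\le1-\|h^{(1)}\|^2+\frac{2\ell\lambda^2}{m-2}+\frac1{k-1}.$$

*Proof.* Let $e_j=\|h^{(j)}\|^2$, so that $\sum_je_j=1$. Let $t=g_\Lambda(z)\cdot g_\Lambda(\tilde z)$. Then
$$\mathbb E_Q\mathcal E(h\circ g_{Q\Lambda})=1-\mathbb E\sum_je_jq_j(t),\qquad 1-t=\frac{\lambda^2(|v|^2-v\cdot\tilde v)}{|u|^2+\lambda^2|v|^2}.$$
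As $\lambda\to0$, we have $t\to1$ almost surely. Since $|q_j|\le1$, dominated convergence proves the first claim.

For $t\in[0,1]$ there are $k$ unit vectors in $\mathbb R^k$ with pairwise inner products $t$. Positive semidefiniteness gives $k+k(k-1)q_j(t)\ge0$. Since $q_1(t)=t$, for every $t\in[-1,1]$ we obtain
$$\sum_je_jq_j(t)\ge e_1t-\frac1{k-1}-\mathbf 1_{t<0}\ge e_1-2(1-t)-\frac1{k-1}.$$
Because $\rho\ge0$, we have $\mathbb E(1-t)\le\lambda^2\,\mathbb E[|v|^2/|u|^2]=\lambda^2\ell/(m-2)$. ∎

**Lemma A.6 (Linear Components).** Write $h^{(1)}=Bu+Cv$. Let $\alpha=\|B\|_F^2/k$ and $s=\|C\|_F^2/k$, so that $\|h^{(1)}\|^2=\alpha+s$. Then
$$\sqrt{\operatorname{Fid}(h)}\le\sqrt{\alpha m/k}+\sqrt{s\ell/k},\qquad s\le H\,\mathcal E(h).$$

*Proof.* For a contraction $A=[A_1,A_2]$,
$$\mathbb E[h\cdot Az]=\big(\langle B,A_1\rangle_F+\langle C,A_2\rangle_F\big)/k.$$
Since $\|A_1\|_F^2\le m$ and $\|A_2\|_F^2\le\ell$, the first claim follows.

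For the second, put $y=Cv/(1-\rho(u))$. Then $(I-P)y=Cv$ and $\mathcal E(y)=\mathbb E[|Cv|^2/(1-\rho)]=sH$. Cauchy–Schwarz for the form $\mathcal E$ gives $s^2=\langle h,(I-P)y\rangle^2\le\mathcal E(h)\,sH$. ∎

**Proof of the upper bounds in Theorems 4.2 and 4.3.** Fix a bias. For each generator $g_W$ in the family, choose a selected encoder $f_W$. Put $h_W=f_W\circ g_W$ and $V(W)=\mathcal L(h_W)+\Omega(f_W)$.

Since $|\mathcal L|\le\beta$, using $f_W$ as a competitor for $g_{W'}$ shows that $V(W')\le V(W)+2\beta$ for all $W,W'$. Also $g_{WQ\Lambda}=g_W\circ g_{Q\Lambda}$. Whenever this generator is in the family, the same competitor gives
$$V(WQ\Lambda)\le V(W)+\mathcal L(h_W\circ g_{Q\Lambda})-\mathcal L(h_W).\tag{8}$$

For finite $\chi$, set
$$\lambda=\chi^{-1/T},\qquad\delta'=\delta+\frac{2\ell\lambda^2}{m-2}+\frac1{k-1}.$$
Start from $W_0=I$. Given $W_j$ with $j<T$, choose $Q_j$ for which the right side of (8) is at most its average. Put $W_{j+1}=W_jQ_j\Lambda$, whose condition number is at most $\lambda^{-(j+1)}\le\chi$. Lemmas A.4 and A.5 give
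$$V(W_{j+1})\le V(W_j)-\beta\big(\mathcal E(h_{W_j})+\|h_{W_j}^{(1)}\|^2-1-\delta'\big).$$
The total decrease is at most $2\beta$. Hence some $h=h_{W_j}$ satisfies $\mathcal E(h)+\|h^{(1)}\|^2\le1+\delta'+2/T$. By Lemma A.6 and Cauchy–Schwarz,
$$\operatorname{Fid}(h)\le\Big(\frac mk+\frac{\ell/k}{1+1/H}\Big)\Big(\alpha+s+\frac sH\Big)\le\Big(\frac mk+\frac{\ell/k}{1+1/H}\Big)\Big(1+\delta'+\frac2T\Big).$$

For $\chi=\infty$, choose $W$ with $V(W)\le\inf V+\beta\varepsilon$. The infimum is finite because $V$ has bounded oscillation. By (8),
$$\mathcal L(h_W)\le\mathcal L(h_W\circ g_{Q\Lambda})+\beta\varepsilon\quad\text{for all }Q,\lambda.$$
Average over $Q$ and let $\lambda\to0$. Lemmas A.4 and A.5 give $\mathcal E(h_W)\le\delta+\varepsilon$. Lemma A.6 then gives $\sqrt{\operatorname{Fid}(h_W)}\le\sqrt{m/k}+\sqrt{H(\delta+\varepsilon)}$, and $\varepsilon$ is arbitrary. ∎

### A.3 Constructions for Linear Generators

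For a probability measure $\nu$, write $U(\nu)$ for the uniformity term of a map with output law $\nu$. The next lemma is known for a single sphere (Wang and Isola, 2020; Zhao et al., 2026). We need it for products.

**Lemma A.7 (Uniformity on Products of Spheres).** Let $Y$ be a product of Euclidean spheres with uniform law $\nu_0$. On probability measures on $Y$, the functional $U$ is weakly continuous and has the unique minimizer $\nu_0$.

*Proof.* Let $J(x,y)=e^{-\beta|x-y|^2/2}$ and $Z_\nu=\int J(\cdot,y)\,d\nu(y)$. Weak convergence of $\nu$ implies uniform convergence of $Z_\nu$, which is bounded away from zero. This gives continuity. By symmetry, $Z_{\nu_0}$ is a constant $Z_0$ on $Y$.

Let $\zeta=Z_\nu^{-1/2}\nu$, with total mass $M$. The arithmetic–geometric mean inequality gives
$$\iint J\,d\zeta\,d\zeta\le\iint J(x,y)\,\frac{Z_\nu(x)^{-1}+Z_\nu(y)^{-1}}2\,d\nu\,d\nu=1.$$
On the other hand,
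$$\iint J\,d\zeta\,d\zeta=M^2Z_0+\iint J\,d(\zeta-M\nu_0)\,d(\zeta-M\nu_0).$$
The Gaussian kernel is strictly positive definite on signed measures. Thus $M^2Z_0\le1$, and equality requires $\zeta=M\nu_0$.

By Jensen's inequality, $U(\nu)\ge-2\log M\ge\log Z_0$. Equality also requires $Z_\nu$ to be constant $\nu$-almost everywhere. Together these conditions force $\nu=\nu_0$. ∎

Write $\Theta(z)=u_1\cdots u_m$.

**Lemma A.8 (The Watermark Detects Mixing).** Let $W_n\to W\in GL(k)$. Then at least one of the following holds:

- $W=\operatorname{diag}(B,\lambda O)$ with $B\in GL(m)$, $\lambda>0$ and $O\in O(\ell)$;
- $\mathbb E\cos\big(n[\Theta(g_{W_n}z)-\Theta(g_{W_n}\tilde z)]\big)\to0$.

*Proof.* Parametrize positive pairs by the connected analytic manifold $\{|u|<1\}\times\mathbb S^{\ell-1}\times\mathbb S^{\ell-1}$. Their law has a density on it. The function $\Delta_W=\Theta(g_Wz)-\Theta(g_W\tilde z)$ is real analytic and vanishes when $z=\tilde z$.

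Suppose $\Delta_W\not\equiv0$. Then it is nonconstant, so its gradient is nonzero almost everywhere. Approximate the density in $L^1$ by a smooth function $\varphi$ with compact support in $\{\nabla\Delta_W\ne0\}$. On that support, $\Delta_{W_n}\to\Delta_W$ in $C^2$. One integration by parts along $\nabla\Delta_{W_n}/|\nabla\Delta_{W_n}|^2$ gives $\int\varphi\,e^{in\Delta_{W_n}}=O(1/n)$. This proves the second alternative.

Suppose instead that $\Delta_W\equiv0$, so $\Theta\circ g_W$ is constant on fibers. If one of the first $m$ rows of $W$ had a nonzero style part, its linear form would vanish somewhere on every fiber with $|u|$ small. Then $\Theta\circ g_W$ would vanish on an open set, which is impossible because $g_W$ is a diffeomorphism.

Hence $Wz=(Bu,\ Nu+Cv)$ with $B$ and $C$ invertible, and $\Theta(g_Wz)=\prod_i(Bu)_i/|Wz|^m$. It follows that $|Nu+Cv|$ is constant on almost every fiber. Comparing $v$ with $-v$ gives $C^\top Nu=0$, so $N=0$. Constancy of $|Cv|$ on spheres then gives $C=\lambda O$. ∎

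**Proof of the lower bound in Theorem 4.2.** Put $\bar\rho=\mathbb E\rho$. Choose constants $a,b>0$ with $a^2+(2-\bar\rho)b^2<1$, and let $c=\sqrt{1-a^2-b^2}$. Then $c^2>b^2(1-\bar\rho)$. With $\psi_n$ from (4), take
$$\mathcal F_n=\{\psi_n\circ g_W^{-1}:\operatorname{cond}(W)\le\chi\},\qquad\Omega=0.$$
Normalize matrices to have operator norm one. The parameter set is then compact, and the loss is continuous by dominated convergence. Minimizers therefore exist.

For any generator in $\mathcal G_\chi$, every selected recovery map has the form
$$h_n=\psi_n\circ g_{W_n},\qquad \operatorname{cond}(W_n)\le\chi^2,\qquad \mathcal L(h_n)\le\mathcal L(\psi_n).$$
We show that every such sequence satisfies
$$\liminf_n\sqrt{\operatorname{Fid}(h_n)}\ge a\,\mathbb E|u|+b\,\mathbb E|v|.\tag{9}$$
The generator may vary with $n$, so (9) gives a bound uniform over $\mathcal G_\chi$. The supremum of the right side over admissible $a,b$ is $\sqrt{\Gamma_-}$. By compactness, it suffices to treat subsequences along which $W_n\to W\in GL(k)$.

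**Step 1: The reference loss.** All outputs lie in $Y=a\mathbb S^{m-1}\times b\mathbb S^{\ell-1}\times c\mathbb S^1$. Given $(\hat u,\hat v)$, the variable $\Theta(z)$ almost surely has a density. By the Riemann–Lebesgue lemma, the law of $\psi_n(z)$ tends to $\nu_0$. Hence
$$\mathcal L(\psi_n)\to\beta b^2(1-\bar\rho)+U(\nu_0).$$
Lemma A.7 gives $U(h_n)\ge U(\nu_0)$. Therefore $\limsup\mathcal E(h_n)\le b^2(1-\bar\rho)<c^2$.

**Step 2: Block structure.** Under the second alternative of Lemma A.8, the contribution of the last two coordinates to $\mathcal E(h_n)$ would tend to $c^2$. This contradicts Step 1, so $W=\operatorname{diag}(B,\lambda O)$. The first $k$ coordinates of $h_n$ thus converge almost everywhere to $(aBu/|Bu|,\ bO\hat v)$.

**Step 3: The content block.** The style block alone gives $\liminf\mathcal E(h_n)\ge b^2(1-\bar\rho)$. Since $\mathcal L(h_n)\le\mathcal L(\psi_n)$, this forces $U(h_n)\to U(\nu_0)$. By Lemma A.7 and weak compactness, the law of $h_n(z)$ tends to $\nu_0$.

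In particular, $Bu/|Bu|$ is uniform. Its density is proportional to $|B^{-1}x|^{-m}$, so $B$ is a positive multiple of some $O'\in O(m)$. Taking $A=\operatorname{diag}(O',O)$, padded with two zero rows, proves (9). ∎

**Proof of the lower bound in Theorem 4.3.** Use the encoders $x\mapsto Bx/|Bx|$ with $B\in\mathbb R^{m\times k}$ of rank $m$, and $\Omega=0$. For every linear generator, the available recovery maps form this same class.

The map $\hat u$ has $\mathcal E=0$ and uniform output. By Lemma A.7, it is a minimizer and every minimizer has both properties. If a row of $B$ had a nonzero style part, the corresponding output would take both signs on every fiber with $|u|$ small, giving $\mathcal E>0$. Thus $B=[B_1,0]$. As in Step 3, uniformity makes $B_1$ a multiple of an orthogonal matrix. The fidelity is then at least $(\mathbb E|u|)^2$. ∎

### A.4 Proof for the Corrected Model

**Proof of Proposition 4.5.** The available recovery maps are $h=g_W$ with $W\in GL(k)$. Orthogonal maps have zero KL divergence, so they are minimizers and every minimizer has zero divergence.

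For a minimizer, $h(z)\cdot h(z')-z\cdot z'$ is therefore constant in $z'$ on the fiber of almost every $z$. Setting $z'=z$ shows that the constant is zero. By continuity, $h$ preserves inner products within every fiber.

Write $Wz=Bu+Cv$, with $B\in\mathbb R^{k\times m}$ and $C\in\mathbb R^{k\times\ell}$. On the fiber $u=0$, the map $C$ preserves orthogonality. After rescaling $W$, we may assume $C^\top C=I$.

Fix $u$ with $|u|^2<1/2$, and compare $(u,v)$ with $(u,-v)$:
$$\frac{|Bu|^2-|v|^2}{\sqrt{(|Bu|^2+|v|^2)^2-4(Bu\cdot Cv)^2}}=|u|^2-|v|^2\ne0.$$
Since $\ell\ge2$, some $v$ on the fiber has $Bu\cdot Cv=0$. For this $v$ the equation gives $|Bu|=|u|$. The denominator must then equal one for every $v$, so $Bu\cdot Cv=0$ throughout the fiber. Hence $B^\top B=I$ and $B^\top C=0$, and $W\in O(k)$. ∎
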